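# THE PRICE OF POINTING: SHARP CAPACITY LAWS FOR PREDICTION OVER IN-CONTEXT TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pointer head predicts by placing a softmax over the labeled rows of its context. Its output space grows with the context, but a query reaches that space through a vector of fixed width. We determine how much of the space can be reached. For small $\delta$, the largest number of $\delta$-separated distributions that a softmax over $S$ keys in $\mathbb R^d$ can produce is $e^{O(d)}(S/d)^{\lceil d/2\rceil}\delta^{-d}$, with no restriction on norms, biases or temperature. Euclidean scoring attains this number. We use this law to find the worst-case distance between pointing and Bayes prediction. For distributional regression with $m$ outputs, the Wasserstein error is of order $(d\log(eS/d))^{-1/m}$. For $K>d+1$ classes with $n$ examples each, the error in class probabilities is of order $n^{-\lceil d/2\rceil/(K-1-d)}$. For vector means, an exact coverage law in terms of spherical codes gives excess risk of order $1/S$ up to five outputs and $S^{-4/(m-1)}$ beyond. The lower bounds hold for every encoder that embeds the support independently of the query.

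## 1 INTRODUCTION

Tabular foundation models approximate Bayesian prediction from a labeled context (Hollmann et al., 2025; Qu et al., 2025). Recent designs use the context rows as the output vocabulary. TabPFN-3 does so for classification (Grinsztajn et al., 2026). POINT (Anonymous, 2027) uses one distribution over support rows for classification, scalar regression and multi-output regression.

The analysis of POINT is conditional on two things. The support labels must cover the target, and the head must come close to the optimal row distribution. Its Appendices A.5 and A.11 observe that the logits have bounded rank, and that rank alone does not imply an error floor. Indeed, a low-dimensional surface can wind through a large simplex, and each new row gives it more room to do so.

This leaves the basic question open: *with an ideal encoder, how close can a head of width $d$ on $S$ rows come to the Bayes predictor?* Our contributions are the following.

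- We determine the worst-case metric entropy of a softmax head, up to an additive $O(d)$, jointly in width, number of keys and accuracy.
- We derive matching upper and lower error bounds for distributional regression and for classification. An error floor exists, and additional rows lower it at rates that we identify.
- We replace the support-coverage assumption by an exact distribution-free law, which shows that the population target of POINT-CE has the optimal worst-case rate for vector means.

## 2 RELATED WORK

**Softmax bottlenecks.** Yang et al. (2018) use rank to rule out exact representation by a narrow softmax. Copy heads have been studied as a response to such bottlenecks (Godey & Artzi, 2026). The preprint arXiv:2612.41648 bounds the number of copies of each symbol that a scalar head needs to realize finitely many distributions exactly. We study approximation at every width.

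**Geometry of attention.** Su & Liu (2026) analyze the polyhedral structure of attention at zero temperature and its stability inside margin-trimmed cells. Sui et al. (2026) bound approximation rank in terms of temperature. Huang & Chen (2026) use geometric sampling to compute attention at any temperature. The closest norm-free estimate we know is that of Bürgisser et al. (2019). Their bound for random fewnomials is equivalent to a bound $O_d(S^d)$ on the Fisher volume of a softmax family. Counting sign patterns of logit differences similarly gives covering numbers $S^{O(d)}$. Such counts do not give the exponents in Theorems 4.1 and 4.3.

**Packing and convex approximation.** Our upper bound adapts the vertex-counting argument of Chazelle & Welzl (1989) and the sampling method of Clarkson & Shor (1989). It is related to the packing lemmas of Haussler (1995) and Mustafa (2016). We use Seidel's (1995) proof of the asymptotic upper bound theorem of McMullen (1970), and a continuous form of the count of optimal bases in Clarkson (1993) and Gärtner & Welzl (2001). Our construction starts from Voronoi diagrams on the moment curve (Seidel, 1987). The normal shift in Theorem 4.4, and the exponent $(m-1)/2$ behind it, come from Dudley (1974) and Bronshteyn & Ivanov (1975).

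## 3 POINTER HEADS WITH CACHED KEYS

### 3.1 EPISODES AND HEADS

An episode consists of exchangeable rows $(X_0,Y_0),\dots,(X_S,Y_S)$. This includes every prior that draws a task and then draws independent rows. Row $0$ is the query, and the context $\mathcal C$ consists of $X_0$ and the other rows. The Bayes predictive law $F^*$ is the law of $Y_0$ given $\mathcal C$.

A *head of width $d$* has keys $a_i\in\mathbb R^d$ and biases $b_i\in\mathbb R$. It maps a query embedding $u\in\mathbb R^d$ to

$$p_i(u)=\frac{\exp(\langle a_i,u\rangle+b_i)}{\sum_{j=1}^S\exp(\langle a_j,u\rangle+b_j)},\qquad F_{p(u)}=\sum_{i=1}^S p_i(u)\,\delta_{Y_i}. \tag{1}$$

The head is *Euclidean* if $p_i(u)\propto\exp(-\|u-a_i\|^2/2)$. This is the POINT head, with bandwidth and temperature absorbed into the embeddings.

A *pointer* computes the keys and biases from the support rows, and computes $u$ from the whole context. Both maps are arbitrary measurable functions and may depend on the prior. The only restriction is that the keys do not depend on the query. This holds whenever support tokens are masked from query tokens, as in Equation 16 of Anonymous (2027).

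### 3.2 COUNTING PREDICTIONS

Write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. For a head, let $M(\delta)$ be the largest number of outputs $p(u)$ whose pairwise TV distances exceed $\delta$. A maximal such set approximates every output within $\delta$. We assume $S\ge d+1$, use natural logarithms, and put

$$r=\lceil d/2\rceil,\qquad B=r\log(eS/r).$$

Then $S\ge 2r$ and $(1+\log 2)\,r\le B\le S$.

## 4 WHAT ONE SUPPORT DISTRIBUTION CAN EXPRESS

We begin with a statement about all softmax heads and then turn to the three prediction tasks. Proofs are in Appendix A.

### 4.1 AN UPPER BOUND THEOREM FOR SOFTMAX

**Theorem 4.1** (Capacity). *Every head of width $d$ on $S$ rows satisfies, for $0<\delta\le1$,*

$$M(\delta)\le 12\Big(\frac3\delta\Big)^{d}\binom{S}{r}. \tag{2}$$

*For $0<\delta\le 1/(2d+2)$, some Euclidean head satisfies $M(\delta)\ge(16\delta)^{-d}(S/4r)^r$. In this range, therefore,*

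$$\max_{\text{heads}}\log M(\delta)=\Big\lceil\frac d2\Big\rceil\log\frac Sd+d\log\frac1\delta+O(d), \tag{3}$$

*with an absolute implied constant.*

The two terms describe an optimal head. The query selects $\lceil d/2\rceil$ pairs of keys and then uses $d$ real parameters to mix the selected keys. No arrangement of diffuse or multiscale softmax weights improves on this by more than $e^{O(d)}$, and neither do free biases.

The proof replaces the softmax by the random polyhedron defined by its exponential race. One measure on the query space then gives both a global upper bound, by counting vertices, and a local lower bound, because a linear program has exactly one optimal vertex. Labels play no role, so Equation 2 applies to any attention head.

### 4.2 WHY MORE ROWS BUY ONLY LOGARITHMIC RESOLUTION

Let the targets lie in $[0,1]^m$, and define $W_1$ using the sup norm.

**Theorem 4.2** (Price of distributional prediction). *For all $m,d\ge1$ and $S\ge d+1$:*

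*(a) There is a law with independent, identically distributed rows for which every pointer of width $d$ has*

$$\mathbb E\,W_1(F_p,F^*)\ge \tfrac1{2080}\,B^{-1/m}.$$

*(b) For every exchangeable law, some Euclidean pointer of width $d$ has*

$$\mathbb E\,W_1(F_p,F^*)\le 51\,B^{-1/m}.$$

*Its keys depend only on the support labels, and not on the law.*

For scalar targets the price is thus of order $1/(d\log(eS/d))$. On average the query label lies within $O(1/S)$ of a support label, but a head of fixed width cannot use most of this resolution. Still, the error tends to zero at every width, including $d=1$, uniformly over priors.

For $m=1$, the excess integrated pinball risk equals $\frac12\int(F_p-F^*)^2\ge\frac12W_1(F_p,F^*)^2$, where the integral compares distribution functions (Anonymous, 2027, Equation 36). Part (a) therefore also gives a pinball floor of order at least $B^{-2}$.

### 4.3 TRADING WIDTH FOR EXAMPLES IN CLASSIFICATION

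Suppose the support has $n$ rows from each of $K$ classes, so $S=Kn$. Let $P_p$ be the class distribution induced by $p$. For a class distribution $P$, put $\operatorname{err}(P)=\inf_u\mathrm{TV}(P_{p(u)},P)$. If $d\ge K-1$, affinely independent class keys make this zero.

**Theorem 4.3** (Price of a narrow classifier). *Let $q=K-1-d\ge1$.*

*(a) For every head, $\operatorname{err}(P)\ge70^{-K/q}(S/r)^{-r/q}$ on at least half of the class simplex, by volume.*

*(b) Some Euclidean head has $\sup_P\operatorname{err}(P)\le C_K\,n^{-r/q}$.*

*For fixed $K$ and $d$, the optimal error is therefore $\Theta\big(n^{-\lceil d/2\rceil/(K-1-d)}\big)$.*

Both exponents of Equation 3 appear in this rate. If $K\ge\max\{2d+2,B\}$, the lower bound is at least $(70e)^{-2}$. The excess POINT-CE risk is at least $2\operatorname{err}(P)^2$ when $P$ is the Bayes class distribution, by Pinsker's inequality and Equation 9 of Anonymous (2027). So with that many classes it has a constant floor, even though every class is represented in the support.

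### 4.4 WHY POINTING IS CHEAP UP TO FIVE OUTPUTS

Now let the targets lie in the Euclidean unit ball of $\mathbb R^m$, and let $\mathcal H$ be the convex hull of the support labels. Let $A(m,h)$ be the largest number of unit vectors in $\mathbb R^m$ with pairwise inner products at most $1-h$.

**Theorem 4.4** (Exact coverage and price of mean prediction).

*(a) For $0<h\le1$, the maximum over exchangeable laws satisfies*

$$\max\ \Pr\{\operatorname{dist}(Y_0,\mathcal H)\ge h\}=\min\Big\{1,\frac{A(m,h)}{S+1}\Big\}. \tag{4}$$

*(b) For $d\ge m$, with constants depending only on $m$,*

$$\sup_{\text{laws}}\ \inf_{\text{pointers}}\ \mathbb E\Big\|\sum_ip_iY_i-\mathbb E[Y_0\mid\mathcal C]\Big\|^2\asymp\begin{cases}S^{-1},&m\le5,\\ S^{-4/(m-1)},&m\ge5.\end{cases} \tag{5}$$

*The lower bound holds for every rule that predicts a point of $\mathcal H$. The upper bound is attained by Euclidean pointers. It is also attained by the unrestricted minimizer of POINT-CE risk, with teacher targets projected onto $\mathcal H$.*

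Up to five outputs, confinement to the hull costs no more, in order, than estimating a single mean. From six outputs on, it costs polynomially more. At $h=1/2$, the constant in Equation 4 is the kissing number of $\mathbb R^m$.

## 5 CONCLUSION

A softmax over $S$ cached keys can do about as much as selecting $\lceil d/2\rceil$ pairs of them and mixing. This determines the worst-case error of a pointer head for predictive distributions and for class probabilities. For vector means, sufficient width leaves only the hull constraint, whose worst case is a spherical code. Support-indexed prediction can approach the Bayes predictor in all three tasks, but the required context length differs greatly among them.

## AI USE STATEMENT

This paper and its proofs were written by an AI system. No experiments were run.

## REFERENCES

Anonymous. Predict by pointing: A task-agnostic output head for tabular in-context learning. Submission to ICLR, 2027.

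E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16, 1975.

P. Bürgisser, A. A. Ergür, and J. Tonelli-Cueto. On the number of real zeros of random fewnomials. *SIAM J. Appl. Algebra Geom.*, 3(4), 2019.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4, 1989.

K. L. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete Comput. Geom.*, 10, 1993.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

*The convex hull of scalar softmax attention.* arXiv:2612.41648.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25, 2001.

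N. Godey and Y. Artzi. Copy-paste language models. arXiv:2610.19247, 2026.

L. Grinsztajn et al. TabPFN-3: Technical report. arXiv:2605.13986, 2026.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

N. Hollmann et al. Accurate predictions on small data with a tabular foundation model. *Nature*, 637, 2025.

Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

N. H. Mustafa. A simple proof of the shallow packing lemma. *Discrete Comput. Geom.*, 55, 2016.

J. Qu, D. Holzmüller, G. Varoquaux, and M. Le Morvan. TabICL: A tabular foundation model for in-context learning on large data. *ICML*, 2025.

R. Seidel. On the number of faces in higher-dimensional Voronoi diagrams. *Symposium on Computational Geometry*, 1987.

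R. Seidel. The upper bound theorem for polytopes: An easy proof of its asymptotic version. *Comput. Geom.*, 5, 1995.

Y. Su and Y. Liu. Geometric capacity of transformers: A tropical geometry perspective. arXiv:2604.14727, 2026.

Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.

## A PROOFS

Put $D=d+1$, so that $r=\lfloor D/2\rfloor$. We use two elementary facts. Summing row probabilities by label does not increase TV distance. Also, a TV ball of radius $\varepsilon$ occupies at most a fraction $(4\varepsilon)^k$ of a $k$-dimensional probability simplex. Indeed, in the first $k$ coordinates the ball lies in an $\ell_1$ ball of volume $(4\varepsilon)^k/k!$, and the simplex has volume $1/k!$.

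### A.1 A MEASURE THAT COUNTS PREDICTIONS

Write $\tilde a_i=(a_i,1)\in\mathbb R^D$. In this subsection, assume that any $D$ of these vectors are linearly independent. For $x\in\mathbb R^D$, define unnormalized weights

$$w_i(x)=\exp(\langle\tilde a_i,x\rangle+b_i).$$

Every positive multiple of an output $p(u)$ has the form $w(x)$. For each $D$-element set $J\subseteq[S]$, the map $x\mapsto(w_i(x))_{i\in J}$ is a diffeomorphism onto $(0,\infty)^J$. Let $\nu_J$ be the pullback of Lebesgue measure under this map, and put $\nu=\sum_J\nu_J$.

**Lemma A.1** (Total measure). *For $t>0$,*

$$\nu\{x:\|w(x)\|_1\le t\}\le2\binom Sr\frac{t^D}{D!}.$$

*Proof.* Let $E_1,\dots,E_S$ be independent standard exponential variables. The set

$$Q=\{x:w_i(x)\le E_i\text{ for all }i\}$$

is a polyhedron. Almost surely no $D+1$ of its bounding hyperplanes meet, so it is simple.

For each $J$, exactly one point satisfies $w_i(x)=E_i$ for all $i\in J$. It is a vertex when $E_i\ge w_i(x)$ for all $i\notin J$. Integrating over $(E_i)_{i\in J}$, this has probability $\int e^{-\|w\|_1}d\nu_J$. Hence

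$$\mathbb E\,\#\{\text{vertices of }Q\}=\int e^{-\|w\|_1}\,d\nu. \tag{6}$$

Adding $\log t$ to the last coordinate of $x$ multiplies $w$ by $t$ and the measure of every set by $t^D$. So $\nu\{\|w\|_1\le t\}=vt^D$ for some $v$, and the right side of Equation 6 equals $D!\,v$.

It remains to show that $Q$ has at most $2\binom Sr$ vertices, for which we follow Seidel (1995). Choose a linear function that is nonconstant on every edge. Among the $D$ edges leaving a vertex, there are $D-r=\lceil D/2\rceil$ along which it moves in the same direction. These edges span a face cut out by $r$ of the constraints. The vertex is the unique minimizer or the unique maximizer on that face. It is therefore determined by $r$ indices and one bit. ∎

**Lemma A.2** (Measure of a ball). *For every $x^0\in\mathbb R^D$ and $\delta>0$,*

$$\nu\{x:\|w(x)-w(x^0)\|_1<\delta\}\ge\frac{\delta^D}{D!}.$$

*Proof.* Write $w^0=w(x^0)$ and $\rho(x)=\|w(x)-w^0\|_1$. Choose a positive combination $\theta$ of the $\tilde a_i$ that is not in the span of any $d$ of them. This is possible because they generate a cone with nonempty interior. For each $J$, write $\theta=\sum_{i\in J}\gamma^J_i\tilde a_i$, where all coefficients are nonzero. Define

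$$O_J=\{x:\gamma_i^J\,(w_i(x)-w_i^0)>0\text{ for all }i\in J\},\qquad\nu'=\sum_J\nu_J|_{O_J}\le\nu.$$

Fix $\lambda>0$, and let $E_i^+,E_i^-$ be independent exponential variables of rate $\lambda$. Consider

$$Q=\{x:w_i^0-E_i^-\le w_i(x)\le w_i^0+E_i^+\text{ for all }i\}.$$

This is a polyhedron, where a lower constraint is vacuous if its threshold is nonpositive. It contains $x^0$, contains no line, and is almost surely simple. The upper constraints bound $\langle\theta,x\rangle$ from above, so the maximum of this function is attained at a vertex.

Call $J$ *optimal* if there is a point of $Q$ at which, for each $i\in J$, the upper constraint is tight when $\gamma_i^J>0$ and the lower constraint is tight when $\gamma_i^J<0$. By linear programming duality, the active set of a maximizing vertex is optimal. Conversely, the point belonging to an optimal $J$ is the unique maximizer, since all its multipliers are strictly positive. By simplicity, almost surely exactly one $J$ is optimal.

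We compute the probability that a given $J$ is optimal. Its candidate point $x$ lies in $O_J$. Each $i\in J$ contributes the density $\lambda e^{-\lambda|w_i(x)-w_i^0|}$, and its opposite constraint holds automatically. Each $i\notin J$ has its constraints satisfied with probability $e^{-\lambda|w_i(x)-w_i^0|}$. Summing over $J$ gives

$$1=\lambda^D\int e^{-\lambda\rho}\,d\nu'\qquad\text{for every }\lambda>0.$$

By uniqueness of Laplace transforms, the image of $\nu'$ under $\rho$ has density $t^{D-1}/(D-1)!$ on $(0,\infty)$. Thus $\nu'\{\rho<\delta\}=\delta^D/D!$. ∎

### A.2 A EUCLIDEAN HEAD THAT SELECTS AND MIXES

**Lemma A.3** (Selection). *Take probability vectors on $[S]$ with pairwise disjoint supports, arranged in groups of at most two. If $d$ is even, we may also designate one row $o$ outside these supports. For every $\eta>0$, some Euclidean head of width $d$ approximates, within TV distance $\eta$, every mixture of the vectors in any $r$ or fewer groups, together with $\delta_o$ if it is designated.*

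*Proof.* **Step 1: choose sites.** Put $z_t=(t,t^2,\dots,t^d)$ for positive integers $t$. Add empty groups if necessary, so that there are $N\ge r$ groups. Assign the vectors of group $j$ to the partner sites $2j$ and $2j+1$, and write $\mu_t$ for the vector at site $t$. A site may be empty. Put $\mu_1=\delta_o$ if $o$ is designated. Assign all unused rows to site $2N+2$.

Given $r$ groups, let $J$ consist of their $2r$ sites, together with site $1$ if $d$ is even. Then $|J|=D$, and the points $z_t$, $t\in J$, are affinely independent.

Interpolate $f(t)=\|z_t\|^2=\sum_{k=1}^dt^{2k}$ on $J$ by a polynomial of degree at most $d$. Write this polynomial as $2\langle\zeta,z_t\rangle+\text{const}$. For $t\ge1$, the interpolation remainder is

$$\frac{f^{(D)}(\xi)}{D!}\prod_{s\in J}(t-s)\qquad\text{for some }\xi\ge1.$$

The derivative is positive because $2d\ge D$. The product is positive at every positive integer outside $J$, because the sites come in consecutive pairs, apart from site $1$. Hence $\|z_t-\zeta\|$ is constant on $J$ and strictly larger at every other site.

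**Step 2: encode the weights.** If site $t$ has partner $t'$, put

$$e_t=\frac{2(z_{t'}-z_t)}{\|z_{t'}-z_t\|^2},$$

and otherwise put $e_t=0$. For a paired site $t\in J$, the point $\zeta$ is equidistant from $z_t$ and $z_{t'}$, so $\langle\zeta-z_t,e_t\rangle=1$.

For a row $i$ in the support of $\mu_t$, put $\beta_i=\log\mu_t(i)$. For unused rows put $\beta_i=0$. Give row $i$ at site $t$ the key

$$a_i=\Lambda z_t+\beta_ie_t/\Lambda.$$

These keys do not depend on $J$.

**Step 3: choose the query.** For $u=\Lambda\zeta+v/\Lambda$,

$$-\tfrac12\|u-a_i\|^2=-\tfrac{\Lambda^2}2\|\zeta-z_t\|^2-\langle\zeta-z_t,v\rangle+\beta_i\langle\zeta-z_t,e_t\rangle+O(\Lambda^{-2}).$$

As $\Lambda\to\infty$, the rows at sites outside $J$ lose all their mass. So $p(u)$ converges to the mixture of the $\mu_t$, over occupied $t\in J$, with weights proportional to $e^{\langle z_t,v\rangle}$. By affine independence, a suitable $v$ gives any strictly positive weights.

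There are finitely many sets $J$, and each has a finite $\eta/2$-net of strictly positive weights. One sufficiently large $\Lambda$ therefore works for all of them. ∎

### A.3 CAPACITY

*Proof of Theorem 4.1.* Take any finite set of $M$ outputs with pairwise TV distances exceeding $\delta$. These strict inequalities survive a small perturbation of the keys, so we may assume the general position of Appendix A.1.

Multiply each output by each number $1+2j\delta$ with integer $0\le j\le1/(2\delta)$. This gives at least $M/(2\delta)$ vectors $w(x)$ of total mass at most $2$. Any two are at $\ell_1$ distance at least $2\delta$: either their masses differ by that much, or they are the same multiple of two separated outputs.

The open $\ell_1$ balls of radius $\delta$ around these vectors are disjoint and lie in $\{\|w\|_1\le3\}$. Lemmas A.1 and A.2 give

$$\frac M{2\delta}\cdot\frac{\delta^D}{D!}\le2\binom Sr\frac{3^D}{D!},$$

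which is Equation 2.

For the lower bound, apply Lemma A.3 to point masses arranged in pairs, reserving one row $o$ if $d$ is even. There are $N\ge\max\{r,S/4\}$ pairs. Each choice of $r$ pairs gives a simplex on $D$ rows.

In each such simplex, consider the vectors $\frac1{2D}\mathbf 1+\frac12\omega$, where $\omega$ runs over a maximal $4\delta$-separated set of probability vectors. By the volume fact there are at least $(16\delta)^{-d}$ of them, and they are $2\delta$-separated. Vectors from different simplices are at distance at least $1/D\ge2\delta$, since one charges a pair that the other omits. Take $\eta=\delta/4$ and use $\binom Nr\ge(N/r)^r$. Finally, $\binom Sr\le(eS/r)^r$ gives Equation 3. ∎

### A.4 DISTRIBUTIONAL PREDICTION

*Proof of Theorem 4.2(a).* Let $N=\lceil64B\rceil$ and $\Delta=(2N)^{-1/m}$. From a regular grid in $[0,1]^m$, choose $2N$ points $y_{j,0},y_{j,1}$, $j\in[N]$, at pairwise distance at least $\Delta$. Generate each row by drawing $X$ uniformly from $\{0,1\}^N$, drawing an unobserved uniform $J\in[N]$, and setting $Y=y_{J,X_J}$. For query features $x$, the Bayes law is

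$$F_x=\frac1N\sum_{j=1}^N\delta_{y_{j,x_j}}.$$

Condition on the support rows. This fixes the head and leaves the query features uniform. By Theorem 4.1, the predictive laws of the head have a $1/8$-net in TV of size at most $12\cdot24^d(eS/r)^r\le e^{7B}$.

For a fixed law $G$ in this net,

$$1-\mathrm{TV}(G,F_x)=\sum_{j=1}^N\min\{G(y_{j,x_j}),1/N\}.$$

For uniform $x$, the summands are independent, lie in $[0,1/N]$, and have total mean at most $1/2$. Hoeffding's inequality gives $\Pr\{\mathrm{TV}(G,F_x)\le1/4\}\le e^{-N/8}$.

With probability at least $1-e^{-B}\ge1/2$, every output of the head is therefore at TV distance at least $1/8$ from $F_x$. All these laws live on a $\Delta$-separated set, so $W_1\ge\Delta\cdot\mathrm{TV}$. Hence $\mathbb EW_1\ge\Delta/16$. Since $2N\le130B$, the claim follows. ∎

*Proof of Theorem 4.2(b).* **Step 1: choose two grids.** Let $g=\lfloor r^{1/m}\rfloor$. Let $k$ be the largest positive integer with $k^{m+1}4^{k^m}\le S/r$, or $k=1$ if there is none. Divide the cube into $g^m\le r$ equal blocks, and each block into $\ell=k^m$ cells of side $s=1/(gk)$.

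Put $L=(k+1)^m$. By the choice of $k$, we have $S/r<L^24^L\le16^L$, so $\log(eS/r)\le4L$. Together with $g\ge r^{1/m}/2$ and $k\ge(k+1)/2$, this gives

$$s\le16B^{-1/m}. \tag{7}$$

**Step 2: build the keys.** Call a cell *rich* if it contains at least $4^\ell$ support labels, counted with multiplicity. A *pattern* in a block is a probability vector on its rich cells whose entries are multiples of $1/\ell$. Each block has at most $\binom{2\ell-1}{\ell}\le4^\ell$ patterns.

Realize each pattern as a distribution on rows, using one fresh row from every cell that it charges. In each block that contains support labels but no rich cell, take instead a point mass on one of its rows. Apply Lemma A.3 with each of these distributions in its own group.

**Step 3: approximate the Bayes law.** Call the centers of rich cells, and the labels of the single rows just chosen, *anchors*. Move each point $y$ of a rich cell to the center of that cell, at cost at most $s/2$. Move every other $y$ to an anchor in the block of its nearest support label, at cost at most $\min_{i\ge1}\|y-Y_i\|_\infty+1/g$. Apply this map to $F^*$.

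In a block with a rich cell, order all $\ell$ cells along a path of adjacent cells. Round the cumulative conditional probabilities down to multiples of $1/\ell$. Cells of mass zero keep mass zero, so the result is a pattern. Less than $1/\ell$ of the conditional mass crosses each edge of the path, so rounding costs at most $s$. Moving from cell centers to the actual labels of the pattern costs at most $s/2$.

The resulting law mixes at most one of our row distributions per block. The head approximates it within $\eta$ in TV, and hence in $W_1$. The query embedding can be chosen measurably from a countable dense set. Thus

$$\mathbb EW_1(F_p,F^*)\le2s+\frac1g\Pr\{Y_0\text{ is not in a rich cell}\}+\mathbb E\min_{i\ge1}\|Y_0-Y_i\|_\infty+2\eta. \tag{8}$$

**Step 4: use exchangeability.** Among all $S+1$ labels, each cell contains at most $4^\ell$ labels that have fewer than $4^\ell$ companions in it. The probability in Equation 8 is therefore at most $\min\{1,r\ell4^\ell/(S+1)\}\le1/k$.

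Let $\rho_i$ be the sup-norm distance from label $i$ to the nearest other label. The open cubes of side $\rho_i$ centered at the labels are disjoint and lie in a cube of side $2$. So $\sum_{i=0}^S\rho_i^m\le2^m$. Exchangeability and Jensen's inequality give $\mathbb E\rho_0\le2S^{-1/m}\le2B^{-1/m}$.

By Equation 7, the total is at most $3s+2B^{-1/m}+2\eta\le50B^{-1/m}+2\eta$. Take $\eta=B^{-1/m}/2$. ∎

### A.5 CLASSIFICATION

*Proof of Theorem 4.3(a).* Let $\delta=70^{-K/q}(S/r)^{-r/q}$, and take a $\delta$-net of the outputs from Theorem 4.1. If $\operatorname{err}(P)<\delta$, then $P$ is within $2\delta$ of the class distribution of a net point. Such $P$ occupy a fraction of the simplex at most

$$12(3/\delta)^d(eS/r)^r(8\delta)^{K-1}=12\cdot3^de^r8^{K-1}70^{-K}\le\frac{12(24e)^{K-1}}{70^K}<\frac12.\qquad∎$$

*Proof of Theorem 4.3(b).* If $d$ is even, set class $K$ aside and designate one of its rows as $o$. For either parity, $2r+q$ classes remain. Write $\mathbf 1_c$ for the one-hot vector of class $c$, and fix an integer $k\ge1$.

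We form one group for each of the following choices: two remaining classes $c,c'$; a set $L$ of $q$ other remaining classes; an index $j\in[r]$; and a vector $\xi\in k^{-j}\{0,\dots,k\}^L$. The group consists of two row distributions whose class distributions are proportional to $\mathbf 1_c+\xi$ and $\mathbf 1_{c'}+\xi$.

There are $O_K(k^q)$ distributions, each using at most one row per class. For large $n$, they can have disjoint supports with $k\ge c_Kn^{1/q}$. Smaller $n$ is absorbed into $C_K$. Apply Lemma A.3.

Given $P$, let $L$ contain the $q$ least likely remaining classes. Split the other $2r$ into pairs $\{c_j,c_j'\}$, numbered so that their masses satisfy $V_1\le\dots\le V_r$. Let $R_0$ be the restriction of $P$ to $L$, whose entries are at most $V_1$. Define, coordinatewise,

$$\xi_j=k^{-j}\big\lfloor k^jR_{j-1}/V_j\big\rfloor,\qquad R_j=R_{j-1}-V_j\xi_j.$$

If $V_j=0$, then $R_{j-1}=0$ and we put $\xi_j=0$. By induction, $0\le R_{j-1}\le V_jk^{-(j-1)}$. So $\xi_j$ belongs to the prescribed grid, and $0\le R_r\le k^{-r}$. Moreover,

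$$P-R_r=\sum_{j=1}^r\Big[P_{c_j}(\mathbf 1_{c_j}+\xi_j)+P_{c_j'}(\mathbf 1_{c_j'}+\xi_j)\Big]+\begin{cases}P_K\mathbf 1_K,&d\text{ even},\\0,&d\text{ odd}.\end{cases}$$

After normalization, this is the class distribution of a mixture allowed by Lemma A.3. Its TV distance from $P$ is at most $\|R_r\|_1\le qk^{-r}$. Take $\eta=k^{-r}$. ∎

### A.6 COVERAGE AND VECTOR MEANS

*Proof of Theorem 4.4.* **Step 1: pass to the sphere.** Fix $y_0,\dots,y_S$ in the unit ball. Let $h_i$ be the distance from $y_i$ to the convex hull of the others. If $h_i>0$, there is a unit vector $v_i$ with $\langle v_i,y_i-y_j\rangle\ge h_i$ for all $j\ne i$. Choose $t_i\ge1$ with $\|y_i+t_iv_i\|=2$, and put $z_i=(y_i+t_iv_i)/2$. The inequality $\|a+b\|^2\ge4\langle a,b\rangle$ gives

$$\|z_i-z_j\|^2\ge\langle y_i-y_j,\ t_iv_i-t_jv_j\rangle\ge h_i+h_j. \tag{9}$$

**Step 2: prove (a).** The unit vectors $z_i$ with $h_i\ge h$ have pairwise inner products at most $1-h$. There are thus at most $A(m,h)$ of them, and exchangeability gives the upper bound.

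For equality, take $\min\{A(m,h),S+1\}$ vectors of an optimal code, fill the remaining rows with zero labels, and permute the rows uniformly. Each code vector $z$ satisfies $\langle z,z-y\rangle\ge h$ for every other label $y$. It is therefore at distance at least $h$ from their hull.

**Step 3: prove the upper bound in (b).** For $m=1$, at most two of the $h_i$ are positive. For $m\ge2$, Equation 9 shows that the open balls of radius $\sqrt{h_i/2}\le1$ around the $z_i$ are disjoint. Comparing their areas on the unit sphere gives

$$\sum_{i=0}^Sh_i^{(m-1)/2}\le C_m.$$

If $m\le5$, then $h_i\le2$ implies $\sum_ih_i^2=O_m(1)$, so $\mathbb Eh_0^2=O_m(1/S)$. If $m\ge5$, Jensen's inequality gives $\mathbb Eh_0^2\le(C_m/S)^{4/(m-1)}$.

Let $\Pi$ be the projection onto $\mathcal H$. The point $\mathbb E[\Pi Y_0\mid\mathcal C]$ lies in $\mathcal H$, and

$$\mathbb E\big\|\mathbb E[\Pi Y_0\mid\mathcal C]-\mathbb E[Y_0\mid\mathcal C]\big\|^2\le\mathbb Eh_0^2.$$

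The POINT-CE minimizer is the conditional expectation of the teacher, so this point is exactly its prediction.

For a Euclidean pointer, use the keys $a_i=Y_i$, padded with zeros. The mean of a finite exponential family ranges over the relative interior of the hull of its sufficient statistics. This head therefore approximates every point of $\mathcal H$ arbitrarily well.

**Step 4: prove the lower bound in (b).** Take independent rows with $X=Y$, so that the Bayes mean is $Y_0$. First let $Y$ equal a fixed unit vector with probability $1/(S+1)$, and zero otherwise. Then $h_0=1$ with probability at least $1/(e(S+1))$.

For $m\ge2$, let $Y$ instead be uniform on $2S$ unit vectors with pairwise distances at least $c_mS^{-1/(m-1)}$. Such vectors exist by greedy packing. With probability at least $1/2$ the query label is absent from the support, and then $h_0\ge\frac12c_m^2S^{-2/(m-1)}$. Every prediction in $\mathcal H$ has squared error at least $h_0^2$, which proves both lower bounds. ∎

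## B SCOPE AND LIMITATIONS

These are approximation results. The constructions use large keys and high precision, and they break ties by row order. We do not show that training finds them. The constants are not tuned for practical model sizes.

The lower bounds in Theorems 4.2 and 4.3 require keys that are independent of the query. They do not cover re-encoding a separately retrieved context for each query. The pinball bound is a lower bound only, and we do not determine the worst-case error for vector means when $d<m$.
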